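# Predicting the output states of quantum channels over product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of predicting the whole output state of an unknown quantum channel. Given query access to an arbitrary channel $\mathcal E$ from $n$ qubits to $m$ qubits, the goal is to learn
$$\rho\mapsto\mathcal E[\rho]$$
to constant average error in trace norm, when the qubits of $\rho$ are drawn independently from a distribution $D$. The low-degree algorithms of Huang, Chen and Preskill and of Chen et al. do this with $n^{O(m)}$ queries whenever $D$ is not classical.

We determine the optimal exponent of $n$, including its leading constant as $m$ grows, for every non-classical distribution on the Bloch sphere. If $D$ is supported on two states, the exponent is linear in $m$. If $D$ is supported on three or more states, it is only logarithmic in $m$, and the base of the logarithm is set by the quantum maximal correlation of $D$. Low-degree approximation cannot achieve this. We show instead that every channel is close to a polynomial in boundedly many low-degree features, which depend on the channel and can be found efficiently.

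## 1 Introduction

How much harder is it to predict the state that leaves a quantum channel than to predict one of its expectation values? Huang, Chen and Preskill [HCP23] showed that, for an arbitrary channel $\mathcal E$, the function $\rho\mapsto\operatorname{Tr}(O\mathcal E[\rho])$ can be learned to average error $\epsilon$ in time $n^{O(\log(1/\epsilon))}$ when the input distribution is locally flat. Chen, de Dios Pont, Hsieh, Huang, Lange and Li [CDH+24] extended this to $D^{\otimes n}$ for every distribution $D$ on the Bloch sphere that is not *classical*, that is, not supported on two antipodal points. Nontrivial classical distributions require exponentially many queries. For a single observable, then, there are two kinds of product distribution.

One often wants more than an expectation value, for instance the reduced state of $m$ output qubits or the distribution of an $m$-bit measurement record. So let $\mathcal E$ map $n$ qubits to $m$ qubits, and ask for a hypothesis $\widetilde F$ with
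$$\mathbb E_{\rho\sim D^{\otimes n}}\big\|\mathcal E[\rho]-\widetilde F(\rho)\big\|_1\le\epsilon .$$
Let $Q_D(n,m,\epsilon)$ be the least number of queries with which this can be achieved, with probability $2/3$, for every $\mathcal E$. Define the *query exponent*
$$\alpha_D(m,\epsilon)=\limsup_{n\to\infty}\frac{\log Q_D(n,m,\epsilon)}{\log n}.$$
Throughout, $\log$ has base two.

Learning all $4^m$ Pauli expectations to squared error $\epsilon^2/4^m$ by [CDH+24] gives $\alpha_D=O(m)$. To our knowledge this was the best bound available, even for Haar-random qubits. It also looks hard to improve, since a channel that merely keeps $m$ of its input qubits already has degree $m$. This suggests the following question.

> *Must the query exponent grow linearly with the size of the output, and is the answer the same for all non-classical distributions?*

Both answers are no. Two parameters govern the exponent. Let $\sigma$ be the mean of $D$. The first parameter is
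$$\kappa=\max\big\{\mathbb E_{\rho\sim D}|\operatorname{Tr}(A\rho)|^2:\ \operatorname{Tr}(A\sigma)=0,\ \operatorname{Tr}(A\sigma A^\dagger)=1\big\},$$
where $A$ need not be Hermitian. This is the square of Beigi's maximal correlation [Bei13] between a sample from $D$ and its classical description.

The second is defined when $D$ gives probabilities $p$ and $1-p$ to two non-orthogonal pure states $\psi_0,\psi_1$. Write $\tau=\sqrt{p(1-p)}\,(\psi_0-\psi_1)$ in the eigenbasis of $\sigma$, whose eigenvalues are $\lambda_0,\lambda_1$, and put
$$\omega=|\tau_{01}|^2\Big(\frac1{\lambda_1}-\frac1{\lambda_0}\Big)\log\frac{\lambda_0}{\lambda_1}.$$
This is positive because $\tau$ and $\sigma$ do not commute. For $p=1/2$ and overlap $c=|\langle\psi_0|\psi_1\rangle|$, it equals $c\log\frac{1+c}{1-c}$.

**Theorem 1 (The query exponent).** *Fix $\epsilon\in(0,1)$ and a non-classical distribution $D$ on the Bloch sphere. As $m\to\infty$, the following hold.*

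*(a) If the support of $D$ has at least three points, then $\kappa<1$ and*
$$\alpha_D(m,\epsilon)=\frac{\log m}{\log(1/\kappa)}+O(\log\log m).$$

*(b) If the support of $D$ has exactly two points, then*
$$\alpha_D(m,\epsilon)=\frac{2m}{\omega}+O\big(\sqrt{m\log m}\big).$$

*The upper bounds use non-adaptive product inputs and single-qubit Pauli measurements. For fixed $m$, the running time is $n^{O(\log m)}$ in (a) and $n^{O(m)}$ in (b). The lower bounds hold for adaptive algorithms with entangled inputs and quantum memory.*

For Haar-random qubits the exponent is asymptotic to $\log_3m$. For the uniform distribution on $\{|0\rangle,|+\rangle\}$ it is about $1.11\,m$. For the uniform distribution on $\{|0\rangle,|1\rangle,|+\rangle\}$ it is about $2.41\log m$.

Part (a) extends to mixed states and to qudits.

**Theorem 2 (General ensembles).** *Let $D$ be a distribution on the density matrices of a qudit, not a point mass, with $\kappa<1$. Then the formula in Theorem 1(a) holds. Moreover, for every fixed $m\geq 1$ and $\epsilon\in(0,1)$, the task can be solved with $O(n^d\log n)$ queries in time $n^{O(d)}$, where*
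$$d=\Big\lceil\frac{\log(64m/\epsilon^2)}{\log(1/\kappa)}\Big\rceil .$$

With diagonal states, this covers a classical problem: predicting, in total variation, an arbitrary function $\{0,1\}^n\to\{0,1\}^m$ applied to a noisy copy of a random input.

**Remark.** The constant in $O(n^d\log n)$ depends on $D,m,\epsilon$. It comes from a compactness argument, and we give no explicit bound on it. Our upper bounds therefore concern the limit $n\to\infty$ with $m$ fixed.

**Beyond low-degree approximation.** The logarithmic exponent cannot come from a sharper analysis of polynomial regression.

**Theorem 3 (Low-degree approximation fails).** *Fix $\epsilon<1$ and a distribution on the Bloch sphere that is not a point mass. Suppose that a sum of functions, each depending on at most $d$ qubits, has error at most $\epsilon$ for the channel that keeps the first $m$ qubits. Then $d=\Omega(m)$.*

The channel in Theorem 3 has high degree only because it multiplies a few functions of low degree, and such products have few parameters. The costly polynomials are the *primitive* ones, which correlate with no product. For large $n$, primitives of degree above $d$ behave like independent Gaussians.

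Our main step shows that a channel sees these Gaussians as if through *classical* Gaussian noise, with correlation at most $\kappa^{d/2}$. An $m$-qubit state can amplify such a signal by only $O(\sqrt m)$. Primitives of degree much larger than $\log m$ can therefore be discarded. We produce the noise by applying polynomials in non-Hermitian operators to the input, and using the positivity of the result to check the hypothesis of Bochner's theorem.

**Why two states are special.** Two distinct pure qubit states are always eigenvectors of a common non-scalar operator $A$, and three never are. When the two states are not orthogonal, $A$ is not Hermitian. This is why the distinction does not appear in [CDH+24], whose analysis uses the fact that an observable has real Pauli coefficients. A channel with a larger output can use polynomials in $A$ as approximate Kraus operators, and our lower bound does this.

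**Organization.** Section 2 contains preliminaries. Section 3 treats a Gaussian version of the problem. Section 4 proves the upper bounds in Theorems 1 and 2. Section 5 proves the matching lower bounds and Theorem 3.

### 1.1 Related work

**Predicting quantum processes.** The closest works are [HCP23] and [CDH+24]. The former also has a guarantee with $O(\log n)$ samples. Its error scales with the norm of a truncated observable, so it does not conflict with our lower bounds. Average trace-norm error has been studied for polynomial-size circuits [HBC+22] and for classes of bounded size or covering number [CL18, FQR22]. Here the channel is unrestricted.

**Quantum maximal correlation.** Beigi [Bei13] introduced this quantity as a monotone under local operations. George and Tomamichel [GT25] study a family of variants, and discuss the fact that Beigi's can equal one without any perfectly correlated classical bit. The special role of linear independence is familiar from unambiguous state discrimination [Che98].

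**Structure of polynomials.** Decompositions of polynomials into nearly Gaussian pieces are due to Kane [Kan12] and to De and Servedio [DS14]. Our flat polynomials correspond to the eigenregular ones of [DS14]; see also [NP05, HMP24, Jon26]. Lemmas 13 and 14 are versions of these ideas, proved here in the form we need. Gaussian limits of sums of single-site operators are also well known [GVV89].

Our algorithm uses a higher-order form of the influence matrix that Diakonikolas et al. [DKK+24] use to learn multi-index models with queries. It is also related to the directional influences of [HMP24]. The new ingredients are Lemmas 10 and 15 and the construction in Lemma 16.

## 2 Preliminaries

### 2.1 Polynomials and maximal correlation

We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_{\rm op}$ for Schatten norms. For a function, $\|f\|$ is its $L^2$ norm, and $\|F\|^2=\mathbb E\|F\|_2^2$ if $F$ is matrix-valued. For $2^m\times2^m$ matrices,
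$$\mathbb E\|F\|_1\le2^{m/2}\|F\|=\Big(\sum_{P\text{ Pauli}}\|\operatorname{Tr}(PF)\|^2\Big)^{1/2}.\tag{1}$$

We call the input qudits *sites*. By restricting to its support, we assume that $\sigma$ is invertible, and we put $\sigma_n=\sigma^{\otimes n}$. A one-site operator $A$ is *centered* if $\operatorname{Tr}(A\sigma)=0$.

Let $h_1,\dots,h_r$ be an orthonormal basis, in $L^2(D)$, of the functions $\rho\mapsto\operatorname{Tr}(A\rho)$ with $A$ Hermitian and centered. Put $\tau_a=\mathbb E[h_a(\rho)\rho]$. These operators are Hermitian, traceless and linearly independent, and almost surely
$$\rho=\sigma+\sum_ah_a(\rho)\tau_a .$$
The *monomials* $\prod_{i\in I}h_{a_i}(\rho_i)$, of degree $|I|$, are orthonormal under $D^{\otimes n}$. Their linear combinations are *polynomials*. Every entry of $\mathcal E[\rho]$ is a polynomial.

We give operators on $n$ sites the Hilbert norm $\|Z\|_\sigma^2=\operatorname{Tr}(Z\sigma_n^{-1}Z^\dagger)$. By Cauchy–Schwarz, $|\operatorname{Tr}(OZ)|\le\|O\|_{\rm op}\|Z\|_\sigma$.

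**Fact 4.** *The matrix $K_{ab}=\operatorname{Tr}(\tau_a\sigma^{-1}\tau_b)$ has norm $\kappa\in(0,1]$. On the Bloch sphere, $\kappa=1$ exactly when $D$ is supported on two points.*

*Proof.* For centered $A$ we have $\mathbb E|\operatorname{Tr}(A\rho)|^2=\sum_a|\operatorname{Tr}(A\tau_a)|^2$. The number $\operatorname{Tr}(A\tau_a)$ is the $\sigma$-inner product of $\tau_a$ with $A\sigma$. So $\kappa$ is the norm of the Gram matrix $K$. It is at most one because $|\operatorname{Tr}(A\rho)|^2\le\operatorname{Tr}(A\rho A^\dagger)$.

For pure qubit states, $1+\operatorname{Tr}K=\mathbb E\operatorname{Tr}(\rho\sigma^{-1}\rho)=2$. Since $K$ is positive definite, $\kappa=1$ if and only if $r=1$. This says that the support lies on a line, and so has two points. ∎

### 2.2 Frequencies

In a product eigenbasis of $\sigma_n$, with eigenvalues $\lambda_i$, we give the matrix unit $|i\rangle\langle j|$ the *frequency* $\log(\lambda_i/\lambda_j)$. Frequencies add under tensor products, and distinct matrix units are $\sigma$-orthogonal.

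**Definition 5.** For a complex polynomial $g$, let $Jg=\mathbb E[g(\rho)\rho]$. Given $w>0$, write $Jg=J^-g+J^0g+J^+g$, where the three parts have frequencies in $(-\infty,-w)$, $[-w,w]$ and $(w,\infty)$. Let $\beta(d,w)$ be the supremum of $\|J^0g\|_\sigma$ over all $n$ and all unit-norm $g$ whose monomials have degree greater than $d$.

The map $J$ sends a monomial on the sites $I$ to $\bigotimes_{i\in I}\tau_{a_i}$, tensored with $\sigma$ on the other sites. Each frequency component of $\tau_a$ is traceless. Hence each of $J^-,J^0,J^+$ sends that monomial to a combination of tensor products that are traceless at every site of $I$ and equal to $\sigma$ elsewhere. The coefficients depend only on the labels $a_i$ and on $w$. Different sets $I$ give $\sigma$-orthogonal operators.

**Lemma 6.**

1. *We have $(J^\pm g)^\dagger=J^\mp\bar g$ and $(J^0g)^\dagger=J^0\bar g$. Also $\|J^+g\|_\sigma\le\|g\|$ and $\|J^-g\|_\sigma\le2^{-w/2}\|g\|$.*
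2. *We have $\beta(d,w)^2\le\kappa^{d+1}$.*
3. *For two non-orthogonal pure states there is $c>0$ such that $\beta(d,w)^2\le\exp(-c(d\omega-w)^2/d)$ whenever $d\omega\ge w$.*
4. *Let $D$ be as in Theorem 1 or 2, and let $f(\rho)=\operatorname{Tr}(O\rho)$ with $O$ Hermitian and $\|O\|_{\rm op}\le1$. Then the part of $f$ above degree $k$ satisfies $\|f^{>k}\|\to0$ as $k\to\infty$, uniformly in $n$ and $O$.*

*Proof.* The images under $J$ of the monomials on a given set of $k$ sites have Gram matrix $K^{\otimes k}$. This gives (2) and $\|Jg\|_\sigma\le\|g\|$. Taking adjoints reverses frequencies. For $Z=Jg$,
$$\|J^-g\|_\sigma^2=\sum_{\lambda_i<2^{-w}\lambda_j}\frac{|Z_{ij}|^2}{\lambda_j}\le2^{-w}\sum_{i,j}\frac{|Z_{ij}|^2}{\lambda_i}=2^{-w}\|J\bar g\|_\sigma^2 .$$
This proves (1).

In the two-state case $r=1$ and we may take $\tau_1=\tau$. By Fact 4, the weights $|\tau_{ij}|^2/\lambda_j$ form a probability distribution. Under it, the frequency has mean $\omega$. Let $\Omega_k$ be the sum of $k$ independent such frequencies. For a monomial $g$ of degree $k$ we have $\|J^0g\|_\sigma^2=\Pr[|\Omega_k|\le w]$, and Hoeffding's inequality gives (3).

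For (4), test $f$ against a real unit polynomial $g$ whose monomials have degree greater than $k$. Since $J^+g=(J^-g)^\dagger$,
$$|\mathbb E[fg]|=|\operatorname{Tr}(O\,Jg)|\le\beta(k,w)+2\cdot2^{-w/2}.$$
Let $k\to\infty$ and then $w\to\infty$. ∎

### 2.3 Access model

As in [CDH+24], the learner may prepare an input, apply $\mathcal E$ and measure the output. The hypothesis acts on classical descriptions of product states. We regard $D$ as fixed and known, and count arithmetic operations at unit cost. Each input used by our algorithm has law $D^{\otimes n}$, but different inputs may share some of their sites. In the lower bounds, the learner may perform arbitrary quantum operations between queries.

### 2.4 Probabilistic tools

Here and in Section 3, $x$ and $x'$ are independent standard Gaussian vectors in $\mathbb R^t$.

**Fact 7 ([Pis86, Tro12]).** *Let $Y$ be a bounded smooth map from $\mathbb R^t$ to Hermitian $M\times M$ matrices, with $\sum_j(\partial_jY)^2\preceq v^2I$ everywhere. Then*
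$$\mathbb E\,\lambda_{\max}\big(Y(x)-\mathbb EY\big)\le\frac\pi2\,\mathbb E\,\lambda_{\max}\Big(\sum_jx_j'\partial_jY(x)\Big)\le\frac\pi2\,v\sqrt{2\ln M}.$$

The first step is the Maurey–Pisier inequality, and the second is the standard bound for matrix Gaussian series.

**Fact 8 (Matrix Bernstein [Tro12]).** *Let $Y$ be a random symmetric $N\times N$ matrix with $\|Y\|_{\rm op}\le R$ and $\|\mathbb EY^2\|_{\rm op}\le R$, where $R\ge1$. For $\eta\le1$, the average of $O(R\eta^{-2}\log(2N/\delta))$ independent copies is within $\eta$ of $\mathbb EY$ in operator norm, with probability at least $1-\delta$.*

We also use two standard properties of a law on $\mathbb R^s$ with a finite exponential moment: it is determined by its moments, and polynomials are dense in its $L^2$ space.

## 3 Warm-up: the Gaussian case

Let $T_\beta f(x)=\mathbb E_{x'}f(\beta x+\sqrt{1-\beta^2}\,x')$ be the Gaussian noise operator. The next lemma is the source of the logarithm in Theorem 1.

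**Lemma 9.** *If $\Psi$ maps $\mathbb R^t$ to $m$-qubit states and $0<\beta\le1/4$, then*
$$\mathbb E\|T_\beta\Psi-\mathbb E\Psi\|_1\le2\beta\sqrt m .$$

*Proof.* Let $W(x)$ be the matrix sign of $T_\beta\Psi(x)-\mathbb E\Psi$. Since $T_\beta$ is self-adjoint, the left side equals
$$\mathbb E\operatorname{Tr}\big[\Psi\,(T_\beta W-\mathbb EW)\big]\le\mathbb E\,\lambda_{\max}(T_\beta W-\mathbb EW).$$
We have
$$\partial_jT_\beta W(x)=\frac{\beta}{\sqrt{1-\beta^2}}\,\mathbb E_{x'}\big[x_j'\,W(\beta x+\sqrt{1-\beta^2}\,x')\big].$$
Bessel's inequality and $W^2\preceq I$ give $\sum_j(\partial_jT_\beta W)^2\preceq\frac{\beta^2}{1-\beta^2}I$. Now apply Fact 7. ∎

Pure quantum inputs come with no explicit noise, so we need a way to recognize functions of the form $T_\beta\Psi$. We use the Bargmann transform
$$\mathcal Bf(y)=\mathbb E\big[f(x)e^{x\cdot y-y\cdot y/2}\big].$$
It is an isometry from Gaussian $L^2$ onto the power series $\sum_{\mathbf a}c_{\mathbf a}y^{\mathbf a}/\mathbf a!$ with finite *Fock norm* $(\sum_{\mathbf a}|c_{\mathbf a}|^2/\mathbf a!)^{1/2}$. Such series are entire, and $\mathcal BT_\beta f(y)=\mathcal Bf(\beta y)$. Substituting a linear map of norm $C$ into a homogeneous polynomial of degree $j$ multiplies its Fock norm by at most $C^j$. See [Jan97] for these facts.

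Call a formal series $\sum c_{\mathbf a\mathbf b}z^{\mathbf a}v^{\mathbf b}$ *positive* if the matrix $(c_{\mathbf a\mathbf b})$ is positive semidefinite. Equivalently, each of its principal truncations is a sum of terms $f(z)\bar f(v)$, where $\bar f$ has the conjugate coefficients. Hence products of positive series are positive, and $e^{z^\top Nv}$ is positive for $N\succeq0$.

From now on, $0<\beta\le1/4$ and $w\ge10$. For $v=(v_-,v_0,v_+)\in\mathbb C^{3t}$, write $v^*=(v_+,v_0,v_-)$. Set
$$\Lambda=\operatorname{diag}(2^{-w}I_t,\ \beta^2I_t,\ I_t),\qquad \epsilon_0=2\beta\sqrt m+40\cdot2^{m-w/2}.$$

**Lemma 10 (Positivity implies noise).** *Let $X$ be a formal series in $3t$ variables with $2^m\times2^m$ matrix coefficients and $\operatorname{Tr}X\equiv1$. Suppose that*
$$\langle\phi|X(z+v^*)|\phi\rangle\,e^{z^\top\Lambda v}$$
*is positive for every vector $\phi$. Then $X(y,y,y)=\mathcal B\Phi(y)$ for a function $\Phi$ with $\mathbb E\|\Phi-\mathbb E\Phi\|_1\le\epsilon_0$.*

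*Proof.* We first compare $X(y,y,y)$ with $X(0,y,0)$. Let $E$ be an orthogonal projection, and write $\chi=\operatorname{Tr}(EX)=\sum\chi_{\mathbf a}z^{\mathbf a}/\mathbf a!$. Put $\Xi=\chi(z+v^*)e^{z^\top\Lambda v}$. Both $\Xi$ and $e^{z^\top\Lambda v}-\Xi$ are positive, the latter by using $I-E$ in place of $E$.

We have $\Xi_{\mathbf a\mathbf 0}=\chi_{\mathbf a}/\mathbf a!$ and $\Xi_{\mathbf 0\mathbf 0}\le1$. So for finitely supported $(c_{\mathbf a})$, Cauchy–Schwarz gives
$$\Big|\sum_{\mathbf a} c_{\mathbf a}\frac{\chi_{\mathbf a}}{\mathbf a!}\Big|^2\le\sum_{\mathbf a,\mathbf b} c_{\mathbf a}\bar c_{\mathbf b}\,\Xi_{\mathbf a\mathbf b}\le\sum_{\mathbf a}|c_{\mathbf a}|^2\frac{\Lambda^{\mathbf a}}{\mathbf a!},$$
where $\Lambda^{\mathbf a}=\prod_j\Lambda_{jj}^{a_j}$. Hence $\sum|\chi_{\mathbf a}|^2/(\mathbf a!\,\Lambda^{\mathbf a})\le1$.

It follows that the part of $\chi$ with degrees $(a,c,b)$ in $(z_-,z_0,z_+)$ has Fock norm at most $2^{-wa/2}\beta^c$. The same argument with $\Xi_{\mathbf 0\mathbf b}$ bounds it by $2^{-wb/2}\beta^c$. The substitution $z=(y,y,y)$ has norm $\sqrt3$. Grouping terms by $j=\max(a,b)$, we get
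$$\|\chi(y,y,y)-\chi(0,y,0)\|_{\rm Fock}\le\sum_{c\ge0}(\sqrt3\beta)^c\sum_{j\ge1}(2j+1)\big(3\cdot2^{-w/2}\big)^j\le20\cdot2^{-w/2}.$$

So $X(y,y,y)=\mathcal B\Phi$ and $X(0,y,0)=\mathcal B\Phi_0$ for two functions with the same mean $X(0)$. Every Pauli operator has the form $2E-I$, and $\operatorname{Tr}\Phi=\operatorname{Tr}\Phi_0=1$. Thus (1) gives
$$\mathbb E\|\Phi-\Phi_0\|_1\le40\cdot2^{m-w/2}.$$

Next, set $z_\pm=v_\pm=0$ in the hypothesis and multiply by $e^{\beta^2(z_0\cdot z_0+v_0\cdot v_0)/2}$. The result is positive and entire. Evaluating at $z_0=i\xi$ and $v_0=-i\xi'$ shows that
$$\xi\mapsto\langle\phi|X(0,i\xi,0)|\phi\rangle\,e^{-\beta^2|\xi|^2/2}$$
is a positive definite function on $\mathbb R^t$.

By Bochner's theorem and polarization, $X(0,i\xi,0)e^{-\beta^2|\xi|^2/2}$ is the Fourier transform of a measure with positive semidefinite values. Its trace is the law of $\beta x$. Taking the density with respect to the trace gives a state-valued $\Psi$ with
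$$X(0,i\xi,0)\,e^{-\beta^2|\xi|^2/2}=\mathbb E\big[e^{i\beta\xi\cdot x}\Psi(x)\big].$$
That is, $\mathcal B\Phi_0(y)=\mathcal B\Psi(\beta y)$, and so $\Phi_0=T_\beta\Psi$. Lemma 9 completes the proof. ∎

## 4 Learning the output state of an unknown channel

Write $F(\rho)=\mathcal E[\rho]$, and partition the sites into blocks $V_1,\dots,V_\ell$. For $S\subseteq[\ell]$, let $H_S$ be the real span of the monomials that use one site from each $V_b$ with $b\in S$, and no other sites. These spaces are mutually orthogonal, and $H_{S\cup S'}=H_S\otimes H_{S'}$ for disjoint $S,S'$. Let $\Pi$ be the orthogonal projection onto $\bigoplus_SH_S$.

**Definition 11.** For $B\subseteq[\ell]$, write the input as $(y,z)$, where $y$ consists of the sites in the blocks of $B$. The *influence operator* $\Gamma_B$ on $H_B$ is defined by
$$\langle p,\Gamma_Bp\rangle=\mathbb E_z\big\|\mathbb E_y[p(y)F(y,z)]\big\|_2^2 .$$
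Given subspaces $U_B\subseteq H_B$ with chosen orthonormal bases, a *feature* is a product of basis vectors, one from each of $U_{B_1},\dots,U_{B_j}$, where $B_1,\dots,B_j$ are disjoint and $j\ge0$.

The operator $\Gamma_B$ is positive semidefinite, and $\operatorname{Tr}\Gamma_B\le\|F\|^2\le1$ by Bessel's inequality. The following structural result says that its top eigenvectors suffice for prediction.

**Lemma 12 (Approximation by low-degree features).** *Fix $D,m,\ell,w,\beta$, an integer $d\ge1$ with $\beta(d,w)\le\beta$, and $\delta>0$. There is $\eta>0$, independent of $n$, such that the following holds for every channel and every partition.*

*For $1\le|B|\le d$, let $U_B\subseteq H_B$ be a subspace such that $\langle p,\Gamma_Bp\rangle\le\eta\|p\|^2$ for all $p\in H_B$ orthogonal to $U_B$. Then there is a combination of features $\widetilde F=\sum_\varphi\varphi\,Y_\varphi$, with Hermitian coefficients satisfying $\|Y_\varphi\|_2\le1/\eta$, such that*
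$$\mathbb E\|F-\widetilde F\|_1\le\epsilon_0+3\cdot2^{m/2}\|F-\Pi F\|+\delta .$$

We first derive the learning algorithm.

*Proof of the upper bounds in Theorems 1 and 2, using Lemma 12.* Take
$$\beta=\frac{\epsilon}{8\sqrt m},\qquad w=2m+2\log\frac{400}\epsilon,\qquad\delta=\frac\epsilon{10},$$
so that $\epsilon_0=0.35\epsilon$. Choose $d$ with $\beta(d,w)\le\beta$. If $\kappa<1$, the value of $d$ in Theorem 2 works by Lemma 6(2). For two states, Lemma 6(3) allows $d=2m/\omega+O(\sqrt{m\log m})$. In the rest of this proof, constants may depend on $D,m,\epsilon$. The algorithm has three steps.

1. Assign the sites independently and uniformly to $\ell$ blocks, where $\ell$ is a large constant.
2. For $1\le|B|\le d$, estimate $\Gamma_B$ to within $\eta/4$ in operator norm. Let $U_B$ be spanned by the eigenvectors of the estimate with eigenvalue above $\eta/2$.
3. Draw fresh inputs and perform tomography on their outputs. Return the combination of features with least empirical error, with coefficients taken from a fine net of those allowed by Lemma 12.

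In Step 1, a monomial of degree at most $k$ has two sites in one block with probability at most $k^2/\ell$. For $f=\operatorname{Tr}(PF)$ with $P$ a Pauli operator, the mean of $\|f-\Pi f\|^2$ is therefore at most $k^2/\ell+\|f^{>k}\|^2$. By Lemma 6(4), (1) and Markov's inequality, a constant $\ell$ gives $3\cdot2^{m/2}\|F-\Pi F\|\le\epsilon/10$ with probability at least $0.9$.

For Step 2, draw $y,y',z$ independently and choose a uniform Pauli operator $P$. Measure $P$ on $F(y,z)$ and on $F(y',z)$, obtaining signs $s,s'$. Given the inputs, $2^mss'$ has mean $\operatorname{Tr}[F(y,z)F(y',z)]$. Let $h(y)$ be the vector of the $O(n^d)$ monomials that span $H_B$. Then
$$2^{m-1}ss'\big(h(y)h(y')^\top+h(y')h(y)^\top\big)$$
has mean $\Gamma_B$. Since $|h(y)|^2=O(n^d)$ and $\mathbb E\,hh^\top=I$, Fact 8 applies with $R=O(n^d)$. So $O(n^d\log n)$ queries suffice for all $B$, with probability at least $0.9$.

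On this event, the quadratic form of $\Gamma_B$ is at most $3\eta/4$ on unit vectors orthogonal to $U_B$. It is at least $\eta/4$ on unit vectors in $U_B$, so $\dim U_B\le4/\eta$.

There are thus constantly many features, each of norm one. By Lemma 12, a net of constant size contains a hypothesis with error at most $0.65\epsilon$. The loss of each net element has bounded second moment. By Chebyshev's inequality, constantly many inputs, each queried constantly often, estimate all of these errors to within $\epsilon/10$ with probability at least $0.9$. The returned hypothesis has error at most $0.85\epsilon$. The running time is $n^{O(d)}$. ∎

### 4.1 Three technical lemmas

We prove Lemma 12 by contradiction, so we work with a sequence of instances. The number of sites, the partition and the channel vary along the sequence, while $D,m,d,\ell,w,\beta$ stay fixed. We suppress the sequence index and take all limits along a fixed free ultrafilter.

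A sequence of tensors of fixed order at least two is *flat* if its $\ell^2$ norms are bounded and every flattening into a matrix, with legs on both sides, tends to zero in operator norm. A bounded sequence in $H_S$ is *primitive* if $|S|=1$ or its coefficient tensor is flat.

A *network* consists of finitely many tensors and a partition of their legs into *edges*. Each edge has at least two legs, and at most one leg of any tensor. The *value* of the network is the sum, over one index per edge, of the product of the tensor entries.

**Lemma 13.** *The absolute value of a network is at most the product of the $\ell^2$ norms of its tensors. Suppose that the pattern of edges is fixed, the norms are bounded, and one tensor $T$ is flat. Then the value tends to zero unless there is a tensor $T'$ such that every edge meeting $T$ consists of one leg of $T$ and one leg of $T'$.*

*Proof.* For two or more nonnegative vectors, $\sum_i\prod_ja_j(i)\le\prod_j\|a_j\|_2$. Applying this to one index at a time proves the first claim.

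Suppose that an edge at $T$ has at least three legs. Fix its index $i$ and apply the first claim to the resulting slices. The norm of the slice $T(i,\cdot)$ is at most the operator norm of a flattening, so it is $o(1)$ uniformly in $i$. At least two other slices depend on $i$, so the sum over $i$ of the product of the remaining norms is bounded. The value is therefore $o(1)$.

Otherwise all edges at $T$ have two legs. If they lead to more than one tensor, choose a neighbor $T'$ and sum over the edges that it shares with $T$. This applies a flattening of $T$ to $T'$, and gives a tensor of norm $o(1)$. Apply the first claim to the new network. ∎

Let $\mathbf H_S$ be the ultraproduct of the spaces $H_S$. This is the Hilbert space of bounded sequences, modulo null sequences, with the limiting inner product. Let $\mathbf P_S\subseteq\mathbf H_S$ consist of the primitives. For a partition $\pi$ of $S$, multiplication embeds
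$$\mathbf H_\pi=\bigotimes_{B\in\pi}\mathbf H_B\qquad\text{and}\qquad\mathbf P_\pi=\bigotimes_{B\in\pi}\mathbf P_B$$
isometrically in $\mathbf H_S$.

**Lemma 14.** *The space $\mathbf H_S$ is the orthogonal sum of the $\mathbf P_\pi$ over all partitions $\pi$ of $S$. Consequently, $\mathbf H_\pi$ is the orthogonal sum of the $\mathbf P_{\pi'}$ over the refinements $\pi'$ of $\pi$.*

*Proof.* An element of $\mathbf H_S$ is primitive exactly when it is orthogonal to $\mathbf H_B\otimes\mathbf H_{S\setminus B}$ for every proper nonempty $B\subset S$. To see this, test it against the top singular vectors of its flattenings. Induction on $|S|$ now shows that the $\mathbf P_\pi$ span a dense subspace.

If $\pi\ne\pi'$, then one of them has a part that is not contained in any part of the other. A primitive on that part is flat, so Lemma 13 gives $\mathbf P_\pi\perp\mathbf P_{\pi'}$. ∎

The third lemma is the main step. It says that the output barely depends on primitives of high degree.

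**Lemma 15.** *Let $L=(L_1,\dots,L_s)$ be primitives of degree at most $d$. Let $G=(G_1,\dots,G_t)$ be primitives of degree greater than $d$ that are orthonormal in the limit. Let $(\mathsf L,\mathsf G,\mathsf F)$ have the limiting law of $(L,G,F)$. Then $\mathsf G$ is a standard Gaussian vector independent of $\mathsf L$, and*
$$\mathbb E\,\big\|\mathbb E[\mathsf F\mid\mathsf L,\mathsf G]-\mathbb E[\mathsf F\mid\mathsf L]\big\|_1\le\epsilon_0 .$$

*Proof.* The limiting law exists by tightness. List the operators $J^-G_j$, then $J^0G_j$, then $J^+G_j$, as $Z_1,\dots,Z_{3t}$. Put $A_j=Z_j\sigma_n^{-1}$ and $A^{\mathbf a}=A_1^{a_1}\cdots A_{3t}^{a_{3t}}$.

Fix a real polynomial $u$ in $s$ variables and a matrix $Y$ with $\|Y\|_{\rm op}\le1$. Let $O=\mathcal E^\dagger[Y]$. We compare two families of moments:
$$\mu_{\mathbf c}=\mathbb E\big[u(L)\,G^{\mathbf c}\operatorname{Tr}(O\rho)\big],\qquad\mu_{\mathbf a\mathbf b}=\mathbb E\big[u(L)\operatorname{Tr}\big(O\,A^{\mathbf a}\rho\,(A^{\mathbf b})^\dagger\big)\big].\tag{2}$$

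**Step 1: expansion into diagrams.** Choose a basis $\{C_c\}$ of the centered one-site operators that is orthonormal for $\operatorname{Tr}(\sigma C^\dagger C')$. Write $O=\sum_kO_k$, where $O_k$ is a combination of products of $k$ of these operators, at sites listed in increasing order. The squared moduli of all the coefficients sum to $\operatorname{Tr}(\sigma_nO^\dagger O)\le1$.

After we expand $u$ and $O$, each term in (2) is built from *factors* $L_j$, $G_j$, $A_j$, $A_j^\dagger$ and one $O_k$. Each factor has a coefficient tensor of bounded norm. Each leg of that tensor carries a site and a label, and the label selects a function $h_a$ or an operator $C_c$ or $C_c^\dagger$. The tensor vanishes if two of its legs have the same site.

Call the factors $G_j$, $A_j$ and $A_j^\dagger$ *high*. For fixed labels, the tensor of a high factor is flat. Indeed, by the discussion after Definition 5, it is a fixed linear combination of tensors obtained by fixing the labels of one $G_j$.

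Fix all labels. Let $e$ be a set of legs containing at most one leg of each factor. Let $\mathfrak m(e)$ be the one-site expectation obtained by keeping only the functions and operators on these legs, in the positions they have in (2). If $e_i$ is the set of legs at site $i$, then the expectation over all sites is $\prod_i\mathfrak m(e_i)$.

Define cumulants $\mathfrak c$ recursively by
$$\mathfrak m(e)=\sum_{\pi\text{ a partition of }e}\ \prod_{e'\in\pi}\mathfrak c(e').$$
Everything is centered, so $\mathfrak c$ vanishes on single legs and agrees with $\mathfrak m$ on pairs.

Substituting this expression writes each moment as a sum over labels and over *diagrams*, that is, partitions of all the legs into edges. A diagram contributes $\prod_e\mathfrak c(e)$ times the value of the network in which one site is summed freely for each edge. Only those $k$ that do not exceed the number of other legs contribute. So the number of terms is bounded, and by Lemma 13 every moment is bounded. In particular, the moments of $(L,G,F)$ converge to those of the limiting law.

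**Step 2: the surviving diagrams.** By Lemma 13, we may discard a diagram unless each high factor has all its legs paired with legs of a single other factor. That factor cannot be an $L_j$, which has too few legs. If it is another high factor, the condition applies to both, and the two form a connected component.

So the high factors split into matched pairs and factors attached entirely to $O_k$. Summing over the ways to pair the legs of two matched factors gives their second moment. In the limit, this is:

- $\delta_{jj'}$ for $G_j$ and $G_{j'}$;
- $\lim\operatorname{Tr}(A_jA_{j'}\sigma_n)$ for $A_j$ and $A_{j'}$ with $j\le j'$, and its complex conjugate for their adjoints;
- $\Sigma_{jj'}:=\lim\operatorname{Tr}(A_j\sigma_nA_{j'}^\dagger)$ for $A_j$ and $A_{j'}^\dagger$.

The matrix $\Sigma$ is the limiting $\sigma$-Gram matrix of the $Z_j$. The three frequency ranges are orthogonal, so Lemma 6(1) and $\beta(d,w)\le\beta$ give $\Sigma\preceq\Lambda$.

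Now consider a high factor on the blocks $S$ that is attached to $O_k$. After we sum over its own labels, it enters the diagram only through the array
$$\operatorname{Tr}\Big(\prod_{b\in S}C_{c_b}^{(i_b)}\cdot W\Big),\qquad i_b\in V_b,$$
where the superscript gives the site. Here
$$W=JG_j\ \text{ for }G_j,\qquad W=A_j\sigma_n=Z_j\ \text{ for }A_j,\qquad W=\sigma_nA_j^\dagger=Z_j^\dagger\ \text{ for }A_j^\dagger .$$
The contribution is linear in $W$ and does not otherwise depend on where the factor stands in (2).

Let $\chi_{\mathbf a}$ be the limiting total of the diagrams for $\mu_{\mathbf a\mathbf 0}$ in which every high factor is attached to $O_k$, summed over $k$. Put $\chi(z)=\sum\chi_{\mathbf a}z^{\mathbf a}/\mathbf a!$. Recall that $J=J^-+J^0+J^+$, that $(J^\pm G_j)^\dagger=J^\mp G_j$, and that $J^0G_j$ is Hermitian. Summing over partial matchings gives the formal identities
$$\sum_{\mathbf c}(\lim\mu_{\mathbf c})\frac{y^{\mathbf c}}{\mathbf c!}=e^{y\cdot y/2}\,\chi(y,y,y),\tag{3}$$
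$$\sum_{\mathbf a,\mathbf b}(\lim\mu_{\mathbf a\mathbf b})\frac{z^{\mathbf a}v^{\mathbf b}}{\mathbf a!\,\mathbf b!}=e^{\mathfrak q(z)+\bar{\mathfrak q}(v)+z^\top\Sigma v}\,\chi(z+v^*),\tag{4}$$
where the quadratic form $\mathfrak q$ records the pairs $A_j,A_{j'}$.

The series $\chi$ is linear in $Y$, so $\chi=\operatorname{Tr}(YX)$ for a matrix series $X$. For $Y=I$ we have $O=O_0=I$, and hence $\operatorname{Tr}X\equiv\mathbb Eu(\mathsf L)$.

**Step 3: independence.** With $Y=I$, identity (3) says that $(\mathsf L,\mathsf G)$ has the same moments as $\mathsf L$ together with an independent standard Gaussian vector.

An $L_j$ of degree one is uniformly subgaussian by Hoeffding's lemma. A flat $L_j$ has Gaussian moments in the limit, since only perfect matchings of its copies survive in the expansion of $\mathbb EL_j^k$. So $(\mathsf L,\mathsf G)$ has a finite exponential moment. This proves the first claim of the lemma. It also shows that polynomials are dense in $L^2$ of the law of $\mathsf L$.

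**Step 4: positivity.** Let $u=p^2$ for a real polynomial $p$ with $\mathbb Eu(\mathsf L)=1$, and let $Y\succeq0$. For finitely supported $(c_{\mathbf a})$, put $N=\sum c_{\mathbf a}A^{\mathbf a}$. Then
$$\sum_{\mathbf a,\mathbf b} c_{\mathbf a}\bar c_{\mathbf b}\,\mu_{\mathbf a\mathbf b}=\mathbb E\big[p(L)^2\operatorname{Tr}(ON\rho N^\dagger)\big]\ge0 .$$
So the series (4) is positive. Multiply it by the positive series $e^{-\mathfrak q(z)}e^{-\bar{\mathfrak q}(v)}e^{z^\top(\Lambda-\Sigma)v}$. This shows that $X$ satisfies the hypothesis of Lemma 10.

By (3), $X(y,y,y)$ is the Bargmann transform of $x\mapsto\mathbb E[u(\mathsf L)\mathsf F\mid\mathsf G=x]$. Therefore
$$\mathbb E\,\big\|\mathbb E[u(\mathsf L)\mathsf F\mid\mathsf G]-\mathbb E[u(\mathsf L)\mathsf F]\big\|_1\le\epsilon_0 .$$
The left side is continuous in $u\in L^1$. By density, the bound extends to $u=\mathbf 1_E/\Pr[\mathsf L\in E]$ for every set $E$ of positive probability. By independence, it then reads
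$$\mathbb E\,\big\|\mathbb E[\mathsf F\mid\mathsf L\in E,\mathsf G]-\mathbb E[\mathsf F\mid\mathsf L\in E]\big\|_1\le\epsilon_0 .$$
Average over the cells of a finite partition of $\mathbb R^s$. Refining the partition and applying martingale convergence finishes the proof. ∎

### 4.2 Existence of the approximation

*Proof of Lemma 12.* Suppose that the lemma fails, and take a sequence of counterexamples with $\eta\to0$. The sequence $\Pi F$ defines an element $\mathbf F$ of $\bigoplus_S\mathbf H_S$ with Hermitian matrix coefficients.

By Lemma 14, $\mathbf F=\sum_\pi\mathbf F_\pi$, where $\pi$ ranges over partitions of subsets of $[\ell]$ and $\mathbf F_\pi$ is the component in $\mathbf P_\pi$. Call $\pi$ *low* if all its parts have size at most $d$. Let $\mathbf F_{\rm low}$ be the sum of $\mathbf F_\pi$ over low $\pi$.

We first express $\mathbf F_{\rm low}$ in terms of features. Let $\mathbf U_B$ be the ultraproduct of the spaces $U_B$. An element of $\mathbf H_B$ orthogonal to $\mathbf U_B$ has a representative $p$ orthogonal to $U_B$. For any bounded sequence $p'\in H_{S\setminus B}$,
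$$\big\|\mathbb E[p\,p'F]\big\|_2\le\|p'\|\,\langle p,\Gamma_Bp\rangle^{1/2}\to0 .$$
So for low $\pi$, the projection of $\mathbf F$ onto $\mathbf H_\pi$ lies in $\bigotimes_{B\in\pi}\mathbf U_B$. It therefore has a bounded representative in $\bigotimes_{B\in\pi}U_B$, a space with an orthonormal basis of features.

This projection is the sum of $\mathbf F_{\pi'}$ over the refinements $\pi'$ of $\pi$, all of which are low. By induction on the refinement order, $\mathbf F_{\rm low}$ is a fixed integer combination of such projections. Hence it has a representative $\widetilde F=\sum_\varphi\varphi\,Y_\varphi$ with uniformly bounded coefficients. These are eventually at most $1/\eta$.

It remains to bound the error. Fix $\delta'>0$, choose orthonormal bases of the spaces $\mathbf P_B$, and truncate the expansion of $\mathbf F$ in products of basis vectors. This gives primitives $L,G$ as in Lemma 15 and a multilinear matrix polynomial $R$ with
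$$\|\mathbf F-R(L,G)\|\le\delta',\qquad\|\mathbf F_{\rm low}-R(L,0)\|\le\delta' .$$
By uniform integrability and (1),
$$\gamma:=\mathbb E\|\mathsf F-R(\mathsf L,\mathsf G)\|_1\le2^{m/2}\big(\lim\|F-\Pi F\|+\delta'\big).$$

Since $R$ is multilinear and $\mathsf G$ is an independent standard Gaussian, $\mathbb E[R(\mathsf L,\mathsf G)\mid\mathsf L]=R(\mathsf L,0)$. Conditional expectations are contractions, so Lemma 15 gives
$$\mathbb E\|R(\mathsf L,\mathsf G)-R(\mathsf L,0)\|_1\le\epsilon_0+2\gamma .$$
Therefore
$$\lim\mathbb E\|F-\widetilde F\|_1\le\epsilon_0+3\gamma+2^{m/2}\delta'\le\epsilon_0+3\cdot2^{m/2}\lim\|F-\Pi F\|+4\cdot2^{m/2}\delta' .$$
For $\delta'<2^{-m/2}\delta/4$, this contradicts the choice of the sequence. ∎

## 5 Lower bounds

Section 5.1 gives one construction that yields the lower bounds in both regimes. Section 5.2 proves Theorem 3.

### 5.1 Lower bounds for arbitrary learners

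For an operator $X$ on $k$ sites, write $\langle X\rangle=\operatorname{Tr}(X\sigma_k)$.

**Lemma 16.** *Let $A$ be a linear combination of $k$-fold tensor products of centered operators. Suppose that $\langle A^\dagger A\rangle=1$ and $\langle AA^\dagger\rangle\le b$, where $b\ge1$. Put $s=\mathbb E|\operatorname{Tr}(A\rho)|^2$, and let the positive integer $t$ satisfy $(1-s)^t\le(1-\epsilon)/2$. If*
$$m\ge t\Big(\frac12\log b+2\log\frac t{1-\epsilon}+17\Big),$$
*then $Q_D(n,m,\epsilon)=\Omega(n^k)$ as $n\to\infty$.*

*Proof of the lower bounds in Theorems 1 and 2, using Lemma 16.* If $\kappa<1$, let $A$ be the $k$-th tensor power of an optimizer in the definition of $\kappa$. Then $s=\kappa^k$, and we may take $\log b=O(k)$ and $t=O(\kappa^{-k})$. The lemma applies once $m\ge Ck\kappa^{-k}$, for a constant $C$. This allows
$$k=\frac{\log m-\log\log m}{\log(1/\kappa)}-O(1).$$

For two non-orthogonal states, let $Z$ be the part of $\tau^{\otimes k}$ with frequency at most $w=k\omega+C\sqrt k$. In the notation of the proof of Lemma 6, $\|Z\|_\sigma^2=\Pr[\Omega_k\le w]$. For large $C$, this is at least $(1+\epsilon)/2$ by Chebyshev's inequality.

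Take $A=Z\sigma_k^{-1}/\|Z\|_\sigma$. Then $\langle A^\dagger A\rangle=1$ and
$$\operatorname{Tr}(A\rho)=\|Z\|_\sigma\prod_{i=1}^kh_1(\rho_i),\qquad\langle AA^\dagger\rangle=\frac1{\|Z\|_\sigma^2}\sum_{i,j}\frac{|Z_{ij}|^2}{\lambda_j}\cdot\frac{\lambda_i}{\lambda_j}\le2^w .$$
So $s=\|Z\|_\sigma^2$, and the lemma applies with $t=1$ once $m\ge w/2+O(1)$. This allows $k=2m/\omega-O(\sqrt m)$. ∎

*Proof of Lemma 16.* Put $\xi=(1-\epsilon)/(40t)$ and $M'=\lceil\sqrt b\rceil$. Let $M$ be the least power of two that is at least $20M'/\xi^2$. Then
$$\frac{20b}{MM'}\le\frac{20M'}M\le\xi^2,\qquad t\log M\le m .$$
Let $N=\lfloor n/(tMM'k)\rfloor$. A *group* is a $k\times N$ array of sites.

**Step 1: a large family of polynomials.** For $I\in[N]^k$, let $A_I$ be $A$ acting on the sites of a group selected by $I$, one from each row. For $\theta\in\{\pm1\}^{[N]^k}$, put
$$A_\theta=N^{-k/2}\sum_I\theta_IA_I,\qquad p_\theta(\rho)=s^{-1/2}\operatorname{Tr}(A_\theta\rho).$$
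Centering gives $\langle A_\theta^\dagger A_\theta\rangle=1$, $\mathbb Ep_\theta=0$ and $\mathbb E\,\bar p_\theta p_{\theta'}=c_{\theta\theta'}$, where $c_{\theta\theta'}=N^{-k}\,\theta\cdot\theta'$.

Consider the three nonnegative quantities
$$b^{-1}\big\langle(A_\theta^\dagger A_\theta)^2\big\rangle,\qquad\mathbb E|p_\theta|^4,\qquad\mathbb E\big[\operatorname{Tr}(A_\theta^\dagger A_\theta\rho)^2\big].\tag{5}$$
When we average over uniform $\theta$, only quadruples of indices that form two equal pairs remain. Those in which the two pairs share a site contribute $O(1/N)$.

For disjoint pairs, the three pairings in $\langle(A_\theta^\dagger A_\theta)^2\rangle$ give $1$, $\langle AA^\dagger\rangle$ and $|\langle A^2\rangle|^2$. Each is at most $b$. In the other two quantities, each pairing gives at most one. So for large $N$, the sum of the quantities in (5) has mean at most $10$, and all three are at most $20$ for at least half of all $\theta$.

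For a given $\theta$, Hoeffding's inequality shows that at most a $2e^{-\xi^2N^k/2}$ fraction of the $\theta'$ have $|c_{\theta\theta'}|>\xi$. A greedy choice therefore gives a set $\Theta$ with $\log|\Theta|=\Omega(N^k)$. On it the quantities (5) are at most $20$, and $|c_{\theta\theta'}|\le\xi$ for $\theta\ne\theta'$.

**Step 2: the channel.** Take $MM'$ groups, indexed by $(i,j)\in[M]\times[M']$. Define
$$V=\frac1{\sqrt{MM'}}\sum_{i,j}|i\rangle|j\rangle\otimes A_\theta^{(ij)},$$
where $A_\theta^{(ij)}$ acts on group $(i,j)$. By independence of the groups, $\langle(V^\dagger V-I)^2\rangle\le20b/(MM')\le\xi^2$.

Write $V=U\sqrt{V^\dagger V}$ with $U$ an isometry. Let $\mathcal G_\theta$ be the channel that applies $U$ and keeps only the register $|i\rangle$. We have
$$\mathbb E\|(U-V)\rho^{1/2}\|_2^2=\big\langle(I-\sqrt{V^\dagger V})^2\big\rangle\le\xi^2,\qquad\mathbb E\|V\rho^{1/2}\|_2^2=1 .$$
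Hence $\mathbb E\|U\rho U^\dagger-V\rho V^\dagger\|_1\le2\xi$.

Let $u_\theta$ be the $M\times M'$ matrix with entries $p_\theta(\rho^{(ij)})/\sqrt{MM'}$. Because $\rho$ is a product state, the reduction of $V\rho V^\dagger$ to the register $|i\rangle$ is
$$s\,u_\theta u_\theta^\dagger+\Delta_\theta,$$
where $\Delta_\theta$ is diagonal and
$$0\le(\Delta_\theta)_{ii}\le\frac1{MM'}\sum_j\operatorname{Tr}\big(A_\theta^\dagger A_\theta\rho^{(ij)}\big).$$
By (5), $\mathbb E\|\Delta_\theta\|_2^2\le20/M$. So $\mathbb E\operatorname{Tr}(P\Delta_\theta)\le\xi$ for every projection $P$ of rank $M'$, even if $P$ depends on $\rho$.

**Step 3: separation.** Each entry of $u_\theta^\dagger u_{\theta'}$ is a sum of $M$ independent terms, each of variance at most $20/(MM')^2$. So for all $\theta,\theta'\in\Theta$,
$$M'\;\mathbb E\Big\|u_\theta^\dagger u_{\theta'}-\frac{c_{\theta\theta'}}{M'}I\Big\|_2^2\le\frac{20M'}M\le\xi^2 .\tag{6}$$

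Let $W_\theta$ be an $M\times M'$ isometry in the polar decomposition of $u_\theta$. Put $\hat u_\theta=W_\theta/\sqrt{M'}$ and $P_\theta=W_\theta W_\theta^\dagger$. Apply the inequality $(x-M'^{-1/2})^2\le M'(x^2-1/M')^2$ to the singular values of $u_\theta$. With (6), this gives $\mathbb E\|u_\theta-\hat u_\theta\|_2^2\le\xi^2$.

For $\theta\ne\theta'$, (6) also gives $\mathbb E\|u_\theta^\dagger u_{\theta'}\|_1\le2\xi$, and so $\mathbb E\|\hat u_\theta^\dagger\hat u_{\theta'}\|_1\le4\xi$. Since $W_\theta^\dagger W_{\theta'}$ is a contraction, $\|W_\theta^\dagger\hat u_{\theta'}\|_2^2\le\|\hat u_\theta^\dagger\hat u_{\theta'}\|_1$. It follows that
$$\mathbb E\operatorname{Tr}(P_\theta u_{\theta'}u_{\theta'}^\dagger)=\mathbb E\|W_\theta^\dagger u_{\theta'}\|_2^2\le8\xi+2\xi^2\le10\xi .$$
On the other hand, $\mathbb E\operatorname{Tr}(P_\theta u_\theta u_\theta^\dagger)=\mathbb E\|u_\theta\|_2^2=1$. Together with Step 2, this gives
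$$\mathbb E\operatorname{Tr}(P_\theta\,\mathcal G_\theta[\rho])\ge s-2\xi,\qquad\mathbb E\operatorname{Tr}(P_\theta\,\mathcal G_{\theta'}[\rho])\le13\xi .$$

Let $\mathcal E_\theta$ apply $t$ copies of $\mathcal G_\theta$ to disjoint sets of sites and pad the output to $m$ qubits. Consider the input-dependent test that measures $P_\theta$ on each copy and accepts if any copy passes. On average, it accepts $\mathcal E_\theta[\rho]$ with probability at least $1-(1-s)^t-2t\xi$. It accepts $\mathcal E_{\theta'}[\rho]$ with probability at most $13t\xi$. Thus
$$\mathbb E\|\mathcal E_\theta[\rho]-\mathcal E_{\theta'}[\rho]\|_1\ge2\big(1-(1-s)^t-15t\xi\big)>2\epsilon .$$

**Step 4: counting queries.** Draw $\theta$ uniformly from $\Theta$. By Step 3, a hypothesis with error at most $\epsilon$ determines $\theta$. By Fano's inequality, the learner must therefore acquire $\Omega(N^k)$ bits of mutual information with $\theta$.

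A query does not change the joint state of $\theta$ and the registers that the learner retains, and it returns $m$ qubits. By subadditivity and the Araki–Lieb inequality, it increases the mutual information by at most $2m$. The learner's own operations cannot increase it. So $\Omega(N^k/m)=\Omega(n^k)$ queries are needed. ∎

### 5.2 Lower bound for low-degree approximation

*Proof of Theorem 3.* Let $F(\rho)=\rho_1\otimes\cdots\otimes\rho_m$, and let $\widetilde F$ be the approximation. We may assume that $\widetilde F$ is Hermitian and that $d\le m$. Since $F$ is a pure state, $\mathbb E\operatorname{Tr}(F\widetilde F)\ge1-\epsilon$. Also $\mathbb E\|\widetilde F\|_1\le2$.

Expand $F$ using $\rho_i=\sigma+(\rho_i-\sigma)$. Terms with more than $d$ factors $\rho_i-\sigma$ are orthogonal to $\widetilde F$. Each remaining term has operator norm at most $\|\sigma\|_{\rm op}^{m-d}$. Therefore
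$$1-\epsilon\le2\,\|\sigma\|_{\rm op}^{m-d}\sum_{j\le d}\binom mj .$$
Since $D$ is not a point mass, $\|\sigma\|_{\rm op}<1$. The right side is exponentially small in $m$ unless $d=\Omega(m)$. ∎
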